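# Trading Exploration for Training Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Many learning systems are told only whether each prediction was right. For linear classifiers, Shalev-Shwartz, Shamir and Tromer noted two ways to reach error rate $\epsilon$ with such feedback: an exponential-time algorithm needs order $1/\epsilon$ rounds, and an efficient algorithm that explores needs order $1/\epsilon^2$. We ask what can lie in between.

We prove a general law, for every hypothesis class and with no hardness assumption. A learner that reaches error rate $\epsilon$ in $m$ rounds can be turned into one that makes $O(\epsilon m)$ mistakes in its whole lifetime, with a slowdown of $2^{O(\epsilon^2m)}$ times a polynomial. It follows that the best mistake bound in polynomial time always grows like $1$, $\sqrt m$ or $m$, and we characterize each case. For linear classifiers we show, under hardness assumptions, that the runtime falls in essentially one step, and that the Banditron is nearly optimal among efficient learners in all of its parameters.

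## 1 Introduction

A system that recommends an item or routes a request often learns only whether its choice succeeded. It can buy more information by occasionally trying an answer that it believes to be wrong. Such exploration is usually seen as a statistical necessity. Shalev-Shwartz, Shamir and Tromer [17] pointed out that it can also save computation. For $k$-class linear classification with margin $1/\sqrt d$, they compared two algorithms [17, Appendix B.1]. Up to logarithmic factors, the comparison is:

| | Rounds to reach error rate $\epsilon$ | Time per round |
|---|---|---|
| Halving | $k^2d/\epsilon$ | $2^{kd}$ |
| Banditron | $kd/\epsilon^2$ | $kd$ |

Both rows are upper bounds, and they suggest two questions. Can there be a row in between, for this class or any other, so that the best efficient learner needs, say, $1/\epsilon^{3/2}$ rounds? And is it an accident that $kd$ is both the exponent of the runtime in the first row and the coefficient of $1/\epsilon^2$ in the second?

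The answer to both is no, and the intuition is a counting argument. A learner with error rate $\epsilon$ can explore blindly in at most about an $\epsilon$ fraction of the rounds. Exploration matters only when the learner's preferred label is wrong, which happens in about $\epsilon m$ of the $m$ rounds. So only about $\epsilon^2m$ explorations matter, and each returns one bit. In time $2^{\epsilon^2m}$ we might hope to try all values of these bits and stop exploring. The difficulty is that an arbitrary learner does not announce when it is exploring, may keep a hidden random state, and promises nothing after $m$ rounds.

We first define the model, and then turn this intuition into a conversion that applies to every learner (Theorem 1). It implies that only three growth rates are possible for efficient learners (Theorem 2). We then return to linear classifiers and use the same approach to prove lower bounds. With a large constant number of labels, the runtime stays nearly exponential in $d$ until nearly $d/\epsilon^2$ rounds are available (Theorem 3). With many labels, the factor $k$ in the second row is also necessary (Theorem 4).

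### 1.1 Related Work

Kakade, Shalev-Shwartz and Tewari [12] introduced the Banditron and asked for an efficient learner with a finite mistake bound. The work closest to ours is by Beygelzimer et al. [3]. They obtain a polynomial mistake bound when each class is linearly separable from the rest, and a finite but superpolynomial bound in general. As evidence of hardness, they show that finding a consistent classifier is NP-hard, and they prove a $\sqrt m$-type lower bound for learners that ignore the rounds on which they err. Our lower bounds restrict only the learner's runtime, and our first two theorems apply to all classes.

With unlimited time, bandit feedback multiplies the optimal mistake bound by $O(k\log k)$ [2, 5, 9], so the rate $\sqrt m$ never arises. An information-theoretic trichotomy with rates $1$, $\sqrt m$ and $m$ is known for a different feedback model, apple tasting [11, 15]. In our setting the middle rate is purely computational. Gaps between statistical and efficient sample complexity are known for particular classes in batch learning [4, 6, 8, 17]. Theorem 1 is of a different kind, since it constrains the tradeoff of every class.

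We borrow several ideas:

- Weighted voting is from Littlestone and Warmuth [14].
- Splitting a simulated learner over feedback that was not observed is from Auer and Long [2].
- Trading abstentions for mistakes is studied in [16].
- Paying exponential time to guess labels appears in the lower bound of [17].
- Our encoding of a local generator follows Daniely and Vardi [7].

Splitting as in [2] takes time exponential in the number of mistakes $M$. The new point is to split only at nearly unanimous votes, which lowers the exponent to $M^2/m$.

## 2 Formal Model Description

Let $\mathcal X$ be a finite instance domain, $\mathcal Y$ a set of $k$ labels, and $\mathcal H$ a class of functions from $\mathcal X$ to $\mathcal Y$. The functions may be partial, which covers margin conditions. A sequence of examples $(x_i,y_i)$ is *realizable* if some $h\in\mathcal H$ satisfies $h(x_i)=y_i$ for all $i$. Every subsequence of a realizable sequence is realizable.

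In each round the environment fixes an example $(x,y)$. The learner sees $x$, predicts a label, and hears "right" or "wrong". The environment must keep the sequence realizable, and it may stop at any time. An *oblivious* environment fixes the sequence in advance. An *adaptive* one may look at the earlier predictions.

A learner is a randomized circuit that is applied once per round and passes a state from one round to the next. Its *runtime* is its size, which we take to be at least $\log(|\mathcal X||\mathcal Y|)$. It may draw uniform labels and biased bits. The analogue of the curve studied in [17] is

$$T_{\mathcal H,\epsilon}(m)=\min\{t:\text{ some learner of runtime } t \text{ makes at most }\epsilon m\text{ expected mistakes in } m\text{ rounds}\},$$

where the guarantee must hold against every adaptive environment. All our lower bounds hold even for oblivious environments.

We also use the full-information model of Littlestone [13], in which the true label is revealed after each prediction. A *$D$-mistake learner* is a deterministic full-information learner that errs at most $D$ times on every realizable sequence. For a label $c$, the *one-versus-rest* class $\mathcal H^c$ consists of the binary functions $x\mapsto\mathbf 1[h(x)=c]$ with $h\in\mathcal H$.

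### 2.1 A Warm-up Example

There are two known ways to build a bandit learner from full-information learners. The first is the exploration scheme of [11, 12], and the second is from [3].

**Lemma 1.** *The following hold against adaptive environments, with polynomial overhead in runtime.*

1. *A $D$-mistake learner for $\mathcal H$ gives a bandit learner with at most $2\sqrt{kDm}$ expected mistakes in $m$ rounds.*
2. *$D$-mistake learners for all the classes $\mathcal H^c$ give a bandit learner with at most $k^2D$ expected mistakes in any number of rounds.*

*Proof.* For the first part, call the given learner $L$ and let $p=\sqrt{kD/m}$. We may assume $p\le1$. Guess a uniform label with probability $p$, and otherwise follow $L$. Pass an example to $L$ only when a guess is confirmed and differs from the prediction of $L$. At most $D$ examples are passed, and each round on which $L$ is wrong is passed with probability $p/k$. So the expected number of mistakes is at most $pm+kD/p$.

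For the second part, call the learners $L_c$. If some $L_c$ says yes, predict one such $c$, and pass the example to $L_c$ if this is wrong. If all say no, guess a uniform label $c$, and pass the example to $L_c$ if this is right. Every passed example is a mistake of its recipient, so at most $kD$ are passed. Every mistake of the first kind is passed, and every guessing round is passed with probability $1/k$. ∎

The second construction needs more than the first. Knowing the true label may make learning easy even when knowing only that it differs from $c$ does not. We will see that, in polynomial time, one of these two constructions always attains the best possible exponent of $m$ whenever that exponent is below $1$.

## 3 Formal derivation of the tradeoff

Our main result needs a guarantee at only one horizon.

**Theorem 1.** *Let $M$ and $m$ be integers with $2\le M\le m/144$. Suppose that a bandit learner $A$ for $\mathcal H$ has runtime $t$ and makes at most $M$ expected mistakes in $m$ rounds against every oblivious environment. Then, for some*

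$$t'=2^{O(M^2/m)}\cdot\mathrm{poly}(t,m),$$

*the following hold.*

- *Every one-versus-rest class $\mathcal H^c$ has an $(m/2)$-mistake learner of runtime $t'$.*
- *If the guarantee of $A$ also holds against adaptive environments, then some bandit learner of runtime $t'$ makes at most $40M$ expected mistakes against every adaptive environment, in any number of rounds.*

All constants are absolute. In particular, they do not depend on the number of labels. With $M=\epsilon m$, the second part reads

$$T_{\mathcal H,\epsilon'}(m')\le 2^{O(\epsilon^2m)}\cdot\mathrm{poly}\big(T_{\mathcal H,\epsilon}(m),m\big)\qquad\text{whenever } m'\ge 40\epsilon m/\epsilon' .$$

The overhead is polynomial as soon as $M=O(\sqrt{m\log m})$.

To state the consequence for polynomial time, consider classes $\mathcal H_n$ over $\{0,1\}^n$ with $\mathrm{poly}(n)$ labels.

**Definition 1.** The *efficient exponent* of $(\mathcal H_n)$ is the infimum of all $\beta\ge0$ for which some learners of runtime $\mathrm{poly}(n,m)$ make at most $\mathrm{poly}(n)\,m^\beta$ expected mistakes in $m$ rounds, for all $n$ and $m$. A family of classes is *mistake-bound learnable* if it has $\mathrm{poly}(n)$-mistake learners of runtime $\mathrm{poly}(n)$.

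**Theorem 2.** *The efficient exponent is always $0$, $1/2$ or $1$. It is attained, and it is the same for oblivious and adaptive environments. It equals*

- *$0$ if the one-versus-rest classes $\mathcal H_n^c$ are mistake-bound learnable;*
- *$1/2$ if they are not, but $(\mathcal H_n)$ is mistake-bound learnable;*
- *$1$ if $(\mathcal H_n)$ is not mistake-bound learnable.*

In terms of the rounds that an efficient learner needs, the three cases are:

| Learnable with full information | Mistakes | Rounds to reach error rate $\epsilon$ |
|---|---|---|
| each label against the rest | $\mathrm{poly}(n)$ | $\mathrm{poly}(n)/\epsilon$ |
| only the multiclass problem | $\mathrm{poly}(n)\sqrt m$ | $\mathrm{poly}(n)/\epsilon^2$ |
| neither | $m$ | not polynomial |

### A Short List of Coin Strings Suffices

Fixing all the random choices of $A$ for $m$ rounds gives a deterministic learner, which we call a *copy* of $A$. A list of $R$ copies is *good* if, on every realizable sequence of length at most $m$, at least $R/2$ of them make at most $4M$ mistakes. The next lemma is proved in Appendix A.1.

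**Lemma 2.** *For some $R=O(mt)$, a list of $R$ independent random copies is good with probability at least $3/4$.*

A good list works for all sequences at once. We may therefore choose which examples to show the copies by looking at their predictions.

### A Filter That Needs Few Updates

Set

$$\eta=\max\{72M/m,\ 1/M\},\qquad \omega=(1-\eta)^{4M}.$$

Then $\eta\le1/2$ and $\eta M\ge1$. Since $1-\eta\ge e^{-2\eta}$,

$$1/\omega\le e^{8\eta M}\le e^{8+576M^2/m}.\tag{1}$$

The *filter* keeps a population of weighted copies, each with its own history. It starts from a list of $R$ copies of weight $1$. Let $W$ denote the current total weight.

Given an instance $x$, the filter computes what each copy would predict. If some label $j$ is predicted by copies of total weight at least $(1-\eta/4)W$, the filter *commits* to $j$. Otherwise it *abstains*. Its user may then perform one of two updates.

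- **Reject** is allowed when the filter committed to a label $j$ that is wrong. Each copy that predicted $j$ is told "wrong", and its weight is multiplied by $1-\eta$. Every other copy is replaced by two copies, each of its full weight. One is told "right" and the other "wrong".
- **Reveal** is allowed when the filter abstained and the user knows the true label. Each copy receives its true feedback, and the weights of the wrong copies are multiplied by $1-\eta$.

After an update, copies of weight below $\omega$ are deleted. In a round with no update, the instance is forgotten and no copy changes.

**Lemma 3.** *After each update the population has at most $R/\omega$ copies. If the initial list is good and the examples are realizable, then there are at most $18M$ rejections, and at most $m/2$ updates in total.*

*Proof.* Consider a rejection, and let $V\le\eta W/4$ be the weight of the copies that did not predict $j$. The new total weight is at most

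$$(1-\eta)(W-V)+2V=(1-\eta)W+(1+\eta)V\le(1-\eta/2)W .$$

At a reveal the filter has abstained, so the wrong copies have weight more than $\eta W/4$. The new total is then at most $(1-\eta^2/4)W$. Thus $W$ never exceeds $R$, which bounds the population.

Suppose there have been $a$ rejections and $b$ reveals, with $a+b\le m$. The examples of these rounds, with their true labels, form a realizable sequence. At least $R/2$ of the initial copies make at most $4M$ mistakes on it.

Each of these copies has a descendant that received the true feedback in every update, because both answers were tried whenever the answer was unknown. That descendant lost weight only on true mistakes. So its weight is at least $\omega$, and it was never deleted. Hence

$$R\omega/2\le W\le R\exp(-a\eta/2-b\eta^2/4).$$

By (1) and $\eta M\ge1$,

$$a\eta/2+b\eta^2/4\le\ln(2/\omega)\le9\eta M .$$

This gives $a\le18M$ and $a+b\le36M/\eta\le m/2$. The number of updates grows by one at a time, so it never passes $m/2$. ∎

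By (1), one round of the filter has runtime $2^{O(M^2/m)}\mathrm{poly}(t,m)$.

### One-versus-Rest Learning Possible with $m/2$ Mistakes

Fix a good list and a label $c$. Answer yes exactly when the filter commits to $c$. Every mistake allows an update:

- If we wrongly answer yes, we reject.
- If we wrongly answer no, the true label is $c$. We reject if the filter committed to another label, and we reveal $c$ if it abstained.

By Lemma 3 there are at most $m/2$ mistakes. This proves the first part of Theorem 1.

### Bandit Learning Possible with $40M$ Mistakes

The learner works in phases. Each phase starts a filter from a fresh random list. It also starts one more run of $A$ with independent coins, which we call the *live run*. In each round:

- If the filter commits, predict its label, and reject if this is wrong.
- If the filter abstains, give the round to the live run, predict as it does, and pass it the feedback. If the prediction is right, reveal the label to the filter.

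The phase ends if the filter violates one of the two counts in Lemma 3, or if the live run has played $m$ rounds.

Condition on the history before a phase and on its list. Whether a round is given to the live run is decided before that run predicts, and depends on its coins only through its earlier predictions. The filter and the environment together therefore form an adaptive environment for the live run. So the live run makes at most $M$ expected mistakes. Every other mistake is a rejection, and there are at most $18M+1$ of those. A phase thus costs at most $19M+1$ mistakes in expectation.

If the list is good, the phase can end only when the live run has played $m$ rounds. Each of its correct predictions causes a reveal, so it must then have made at least $m/2$ mistakes. By Markov's inequality this has probability at most $2M/m\le1/72$. By Lemma 2, a phase therefore ends with probability at most $1/4+1/72<1/2$, whatever the earlier history.

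The expected total number of mistakes is at most $2(19M+1)\le40M$. This completes the proof of Theorem 1. ∎

This learner uses $A$ as a black box and needs no advice, so it is a uniform algorithm whenever $A$ is.

### Only Three Exponents Occur

Lemma 1 gives the upper bounds in Theorem 2, against adaptive environments. It remains to prove two converses. Both assume only a guarantee against oblivious environments.

Suppose that some $\beta<1/2$ is achievable. Choose a square $m=\mathrm{poly}(n)$, at least $144^2$, at which the expected number of mistakes is at most $M=\sqrt m$. Theorem 1 then gives polynomial-mistake learners of polynomial runtime for all the one-versus-rest classes.

Suppose that some $\beta<1$ is achievable. Choose $M=\mathrm{poly}(n)\ge2$ so that the expected number of mistakes in $m=144M$ rounds is at most $M$, and fix a good list with unit weights. With full information, predict the label that receives the largest weight. After a mistake, give each copy its true feedback and halve the weights of the wrong copies. Ignore all other rounds.

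At each mistake at least half of the weight is wrong. So after $b\le m$ mistakes,

$$(R/2)\,2^{-4M}\le R\,(3/4)^b .$$

Hence $b\le11M<m$, and $(\mathcal H_n)$ is mistake-bound learnable. This proves Theorem 2. ∎

## 4 Gaps for natural learning problems

We return to the example of [17]. The labels are $0,\dots,k-1$, and the instances lie in the unit ball of $\mathbb R^d$, with $d$ bits of precision per coordinate. A sequence is realizable by the class $\mathcal L_{k,d}$ if some matrix $U$ with $\|U\|_F^2\le d$ satisfies

$$(Ux)_y\ge(Ux)_j+1\qquad\text{for every example }(x,y)\text{ and every }j\ne y .$$

The multiclass Perceptron makes at most $2d$ mistakes. Lemma 1 therefore gives the Banditron's bound of $\sqrt{8kdm}$ mistakes, in polynomial time. Applying Theorem 1 with $m=8\cdot144^2kd$ gives $O(kd)$ mistakes with runtime $2^{O(kd)}$. Thus the runtime in the first row of the introduction's table follows from the second row.

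Both lower bounds use the following encoding. Let $f$ be a Boolean function on a set of binary vectors $z$. Suppose that $v_1,\dots,v_q$ are affine functions of $z$ with nonnegative integer values, such that exactly one of them vanishes when $f(z)=1$ and none vanishes when $f(z)=0$. Fix an injection $\pi:[q]\to\{1,\dots,k-1\}$, and assign scores as follows:

$$\text{label }0:\ 1,\qquad\text{label }\pi(\ell):\ 2-2v_\ell(z),\qquad\text{every other label}:\ 0 .\tag{2}$$

If $f(z)=0$, label $0$ wins with margin $1$. If $v_\ell(z)=0$, label $\pi(\ell)$ wins with margin $1$. The scores are linear in the instance $(1,z)/\lambda$, where $\lambda$ is the least power of two that puts all instances in the unit ball. Separating label $0$ from the rest is the same as predicting $f$.

### 4.1 Linear Classification with Few Labels

We use the near-exponential security of Goldreich's generator [10] on random tuples. See [1, 7] for assumptions of this form.

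**Assumption 1.** For every integer $s\ge1$ and every $\delta>0$ there is a predicate $P:\{0,1\}^r\to\{0,1\}$ with the following property. Let $w\in\{0,1\}^n$ be uniform, and let $S_1,\dots,S_{n^s}$ be independent uniform $r$-tuples of distinct indices. For all large $n$, no circuit of size $2^{n^{1-\delta}}$ that sees the tuples can distinguish the bits $P(w|_{S_i})$ from uniform bits with advantage $1/3$.

**Theorem 3.** *Suppose Assumption 1 holds. For every integer $C\ge2$ and every $\delta\in(0,1)$ there is a constant $k$ such that, for all large $d$ and all $d\le m\le d^C$,*

$$m\le d^{1-\delta}/\epsilon^2\quad\Longrightarrow\quad T_{\mathcal L_{k,d},\epsilon}(m)>2^{d^{1-\delta}} .$$

*Proof.* Take the predicate given by Assumption 1 for $s=C+1$ and $\delta/2$, and let $k=2^r+1$. Encode a tuple $S=(i_1,\dots,i_r)$ by the indicator vectors $z=(e_{i_1},\dots,e_{i_r})$. For each $u\in P^{-1}(1)$, let $v_u(z)$ count the positions $l$ with $w_{i_l}\ne u_l$. This is linear in $z$, with coefficients in $\{0,1\}$.

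The encoding (2) of $f(z)=P(w|_S)$ has dimension and squared Frobenius norm at most $c_rn$, where $c_r$ depends only on $r$. So it lies in $\mathcal L_{k,d}$ for $n=\lfloor d/c_r\rfloor$.

Suppose that a learner violates the claim. It makes at most $M=\lceil\sqrt{d^{1-\delta}m}\,\rceil$ expected mistakes, and $2\le M\le m/144$ for large $d$. Theorem 1 gives a deterministic learner of runtime $2^{O(d^{1-\delta})}$ that predicts the bits $P(w|_{S_i})$ one after another with at most $m/2$ mistakes, for every $w$.

On uniform bits, the number of its mistakes is binomial with mean $n^s/2$. Since $n^s/m\to\infty$, this exceeds $m/2$ with probability $1-o(1)$. Counting mistakes is therefore a distinguisher. Its size is less than $2^{n^{1-\delta/2}}$ for large $d$, a contradiction. ∎

For this constant $k$, and with $1/\epsilon$ polynomial in $d$, the curve is essentially one step:

| Rounds | Runtime |
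|---|---|
| from $O(d/\epsilon)$ to $d^{1-\delta}/\epsilon^2$ | between $2^{d^{1-\delta}}$ and $2^{O(d)}$ |
| at least $8kd/\epsilon^2$ | polynomial |

The theorem also shows that the exponent $M^2/m$ in Theorem 1 cannot be replaced by $(M^2/m)^{1-\delta}$, under Assumption 1. Such a conversion would turn the Banditron into a learner with $O(d)$ mistakes and runtime $2^{O(d^{1-\delta})}$. At $m=d^2$, this contradicts Theorem 3 with parameter $\delta/2$.

### 4.2 Linear Classification with Many Labels

For polynomial time, a worst-case assumption is enough.

**Assumption 2.** Decision trees with $n$ leaves over $\{0,1\}^n$ are not mistake-bound learnable.

Mistake-bound learning implies PAC learning [13]. So this assumption follows from the hardness of PAC learning decision trees with polynomial-size circuits. Vardi [18] bases the hardness of PAC learning decision trees on subexponential LWE.

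**Theorem 4.** *Suppose Assumption 2 holds. Fix $a,b,\delta>0$ with $a+b<1$, and let $k=\lceil m^a\rceil$ and $d=\lceil m^b\rceil$. For every family of learners of runtime $\mathrm{poly}(m)$, there are infinitely many $m$ for which some sequence of at most $m$ examples, realizable by $\mathcal L_{k,d}$, causes more than*

$$m^{-\delta}\sqrt{kdm}$$

*expected mistakes.*

The condition $a+b<1$ says only that $\sqrt{kdm}$ is below the trivial bound $m$. Thus the Banditron is optimal in $k$, $d$ and $m$ together, up to a factor $m^{\delta}$. Taking $a$ and $b$ small also rules out every bound of the form $\mathrm{poly}(k,d)\,m^{1/2-\delta}$.

The proof is in Appendix A.2. The factor $d$ comes from placing many small problems in orthogonal subspaces. The factor $k$ comes from choosing the injection in (2) at random.

## 5 Discussion

The comparison in [17] reflects a general law. A learner that needs $E/\epsilon^2$ rounds can give up blind exploration for a factor $2^{O(E)}$ in runtime, and so no efficient exponent lies strictly between $0$ and $1/2$. The exponent is $1/2$ exactly when a class is efficiently learnable from its labels but its one-versus-rest classes are not. These statements are unconditional. Showing that a particular class falls in the middle case required a hardness assumption.

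Several questions remain open:

- Our proofs select subsequences of the data, so they do not cover learners whose guarantees hold only for i.i.d. examples. Does the trichotomy hold there too?
- The bound $40M$ uses a guarantee against adaptive environments. From an oblivious guarantee, Theorem 1 and Lemma 1 give only $O(k^2m)$. Can this be improved to $\mathrm{poly}(k)\,M$?
- Theorem 4 treats many labels only in polynomial time. Can subexponential time reduce the factor $k$?

## A Technical Results

### A.1 Proof of Lemma 2

Fix a realizable sequence of length at most $m$. By Markov's inequality, a random copy makes more than $4M$ mistakes on it with probability at most $1/4$. By Hoeffding's inequality, more than half of $R$ independent copies do so with probability at most $e^{-R/8}$.

There are at most $(|\mathcal X||\mathcal Y|+1)^m$ sequences. A union bound with $R=\lceil8m\ln(|\mathcal X||\mathcal Y|+1)\rceil+12$ leaves a failure probability of at most $e^{-3/2}<1/4$. ∎

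### A.2 Proof of Theorem 4

Suppose that, for all large $m$, a learner of polynomial runtime makes at most $M=m^{-\delta}\sqrt{kdm}$ expected mistakes on every realizable sequence of length at most $m$. We build a mistake-bound learner for decision trees.

**Parameters.** Let $f$ be a tree with $n$ leaves over $\{0,1\}^n$, with no variable repeated along a path. For each leaf $\ell$ labeled $1$, let $v_\ell(z)$ count the tests on its path that $z$ fails. The encoding (2) has dimension $n+1$ and squared Frobenius norm $O(n^4)$, which is at most $n^5$ for large $n$.

Take $m=n^c$, where the integer $c$ satisfies $ca>1$, $cb>5$ and $c\delta>3$. Set

$$B=\lfloor d/n^5\rfloor,\qquad m'=\lfloor m/B\rfloor,\qquad M'=\sqrt{km'}/100 .$$

For large $n$ we have $B\ge1$, $n<k\le m'$ and $M'\ge1$. Moreover,

$$M/B=m^{-\delta}\sqrt{k\,(d/B)\,(m/B)}\le2n^{5/2}m^{-\delta}\sqrt{km'}\le M' .$$

**Passing to one block.** Choose $B$ disjoint blocks of $n+1$ coordinates. In each block, place at most $m'$ examples that encode some tree under some injection. Any such sequence is realizable, because we can put the $B$ matrices side by side.

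Try to build a sequence block by block, each time adding examples that cause more than $M'$ further expected mistakes. This cannot succeed $B$ times, since $BM'\ge M$. Hard-wire a prefix at which it fails, together with its labels. We obtain a learner $A'$ of polynomial runtime that makes at most $M'$ expected mistakes on every sequence of at most $m'$ examples, for every tree and every injection.

**Running without the leaf labels.** Given only pairs $(z,f(z))$, define the *blind run* of $A'$ by answering "right" exactly when $f(z)=0$ and the prediction is $0$. A *hit* is a nonzero prediction at a point with $f(z)=1$. The run is *alive* while it has at most $(k-1)/2$ hits. Let $\mu$ count the answers "wrong" in those rounds at whose end the run is still alive.

Fix the sequence and the coins. The blind run does not depend on $\pi$. For a uniformly random injection $\pi$, each hit is the true label with probability $1/(k-1)$. So, with probability at least $1/2$, none of the hits in the rounds counted by $\mu$ is correct. In that case the true run agrees with the blind run on these rounds, and makes at least $\mu$ mistakes. Averaging over the coins gives $\mathbb E\mu\le2M'$.

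There are $2^{O(nm')}$ sequences, and $0\le\mu\le m'$. As in Lemma 2, Hoeffding's inequality gives a list of $R=\mathrm{poly}(n)$ copies of $A'$ whose average value of $\mu$ is at most $3M'$ on every sequence of at most $m'$ points labeled by a tree.

**Learning the tree.** Let $\theta=k/(56M')$. Maintain the blind runs of these copies, and advance them only on our own mistakes. Predict $1$ exactly when at least $\theta R$ copies are alive and would predict a nonzero label.

Suppose that we have made $p$ false positives and $q$ false negatives, and that

$$p+q\le m',\qquad q\le7M' .\tag{3}$$

Each false positive adds at least $\theta$ to the average of $\mu$. Hence

$$p\le3M'/\theta=168M'^2/k\le0.02\,m' .$$

At each false negative, fewer than $\theta R$ live copies score a hit. A copy needs more than $(k-1)/2\ge k/4$ hits to die. So the fraction of dead copies is at most $4\theta q/k\le1/2$. Every live copy was told "wrong" at all $q$ false negatives, and therefore $q/2\le3M'$.

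It follows that $q+1\le7M'\le0.07\,m'$ and $p+q+1\le m'$. Thus (3) still holds after one more mistake, and by induction it always holds. We have learned decision trees with at most $m'=\mathrm{poly}(n)$ mistakes and polynomial runtime, contradicting Assumption 2. ∎
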